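\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmd}{\lambda}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Finite Termination of the Moment Test for Pareto Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Yang test a point of a multi-objective polynomial optimization
problem for Pareto optimality by a hierarchy of moment relaxations.
When the point is Pareto, the test problem has no strictly feasible point,
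so the usual theory of finite convergence does not apply.
This paper asks where the test terminates.
Consider $m$ arbitrary polynomial objectives, assume archimedeanness,
and let the inequality constraints, if any, have generic right hand sides.
We show that the Pareto values at which the test fails to terminate
lie in a set of dimension at most $m-2$. The bound improves to $m-3$
for values with finitely many preimages, and for problems without
inequality constraints. With products of up to $r$ constraints, the bounds
become $m-2r$ and $m-2r-1$. All of them are sharp.
They follow from a Nullstellensatz in which the number of factors
is governed by the codimension of the right hand side,
instead of the number of constraints.
\end{abstract}

\maketitle

\section{Introduction}

A multi-objective optimization problem (MOP) with polynomial data has the form
\begin{equation}\label{mop}
\left\{\begin{array}{rl}
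\min & f(x)\coloneqq(f_1(x),\ldots,f_m(x))\\
\st & c_i(x)=0\ (i\in\mathcal E),\\
 & c_j(x)\ge\beta_j\ (j\in\mathcal I),
\end{array}\right.
\end{equation}
with $x\in\re^n$. We write $K$ for its feasible set and
$s\coloneqq|\mathcal I|$. For $v\in\re^m$, let
\[
K(v)\coloneqq\{x\in K: f(x)\le v\},\qquad g_i\coloneqq v_i-f_i,\qquad
\ell\coloneqq g_1+\cdots+g_m .
\]

\begin{definition}
A vector $v\in f(K)$ is a {\it Pareto value} if $f=v$ on $K(v)$.
It is a {\it weakly Pareto value} if no $x\in K$ has $f(x)<v$.
Their preimages in $K$ are the (weakly) Pareto points.
The Pareto values form the {\it Pareto front}.
\end{definition}

A candidate $x^*\in K$, found for instance by a local method,
is a Pareto point if and only if $\ell$ has maximum $0$ on $K(v)$
for $v=f(x^*)$. This criterion is classical (see \cite{Ben78}).
Nie and Yang \cite[Section~6.1]{NY} apply Lasserre's hierarchy \cite{Las01} to it.
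Let $Q_r$ be the quadratic module generated by the $\pm c_i$
($i\in\mathcal E$) and by all products of at most $r$ of the $m+s$ polynomials
$g_i$, $c_j-\beta_j$. Let $Q_{r,2k}$ be its truncation of degree $2k$
(see Section~\ref{sc:pre}). The $k$th moment relaxation is
\begin{equation}\label{mom}
\left\{\begin{array}{rl}
\vartheta_k\coloneqq\sup & \langle\ell,y\rangle\\
\st & \langle p,y\rangle\ge0\ (p\in Q_{r,2k}),\quad \langle1,y\rangle=1,
\end{array}\right.
\end{equation}
where $y$ is a linear functional on the polynomials of degree at most $2k$.
The hierarchy in \cite{NY} is the case $r=1$, up to an inessential difference
in truncating the equations. We always have $\vartheta_k\ge0$,
and $\vartheta_k=0$ proves that $x^*$ is Pareto.

\begin{definition}
The test with $r$ factors {\it terminates} at a Pareto value $v$
if $\vartheta_k=0$ for some $k$.
\end{definition}

If $Q_1$ is archimedean and $v$ is a Pareto value, then $\vartheta_k\to0$.
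If moreover $K(v)$ is finite, the accumulation points of the optimizers
have flat truncations \cite[Theorem~6.1]{NY}.
These statements are asymptotic, so they give no proof of Pareto optimality
at any finite order.

There are two lines of earlier work on finite convergence.
The first assumes optimality conditions at the optimizers
\cite{KS19,Mar08,Nie14}. They never hold here. Indeed, the
Mangasarian--Fromovitz qualification at a point of $K(v)$
would produce $x\in K$ with $f(x)<v$.
The second line concerns finite feasible sets.
Convergence is finite if the equations alone have finitely many real solutions
\cite{LLR08,Nie13}. It is also finite if the feasible set is finite and
{\it all} products of the inequalities are used \cite{Nie13},
by the Krivine--Stengle theorem \cite{Ste74}.
Without products, a finite feasible set is not enough;
see the examples in \cite{BM25}, which go back to Scheiderer.
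Baldi and Mourrain \cite{BM25} prove exactness when the ideal
$Q_1\cap-Q_1$ is zero-dimensional, which leaves the task of deciding
when this happens. Jacobi and Prestel \cite{JP01} show that about half
of all products suffice to represent positive polynomials on a compact set.
In their argument the number of factors grows with the number of constraints.

This suggests the following questions, which we have not found in the literature.
\begin{itemize}
\item For a given MOP, possibly very degenerate, how large is the part
of the Pareto front on which the test does not terminate?
\item How does this part shrink when short products of constraints are added?
\end{itemize}

\subsection*{Contributions}

We answer both questions for arbitrary polynomial objectives.
Let $\beta$ lie outside a proper algebraic subset of $\re^s$;
this is no condition if $s=0$. Consider the Pareto values $v$
for which $Q_1$ is archimedean. Those at which the test does not terminate
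lie in a semialgebraic set whose dimension is bounded as follows.
A negative bound means that the set is empty.
\begin{center}
\smallskip
\begin{tabular}{|l|c|c|}\hline
 & no products & $r$ factors\\ \hline
$K(v)$ arbitrary & $m-2$ & $m-2r$\\
$K(v)$ finite, or $\mathcal I=\emptyset$ & $m-3$ & $m-2r-1$\\ \hline
\end{tabular}
\smallskip
\end{center}
For comparison, a Pareto front typically has dimension $m-1$.
Under the hypotheses of \cite[Theorem~6.1]{NY} and for such $\beta$,
the test therefore terminates at every Pareto value if $m=2$,
and at all but finitely many if $m=3$. At these values, flat truncation
holds at a finite order. When $\mathcal I=\emptyset$, the test also terminates
at every properly Pareto value. These results are in Section~\ref{sc:test}.

The main tool is proved in Section~\ref{sc:null}.
For any system $h(x)\le b$, the Krivine--Stengle Nullstellensatz holds with
products of only $r$ constraints, for all $b$ outside a set of
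codimension $2r$, provided the quadratic module is archimedean.
The codimension is $2r+1$ if the solution set is algebraic.
Neither number depends on how many constraints there are.

Section~\ref{sc:sharp} shows that all bounds in the table are attained.
The bound $m-3$ is even attained on an open set of problems.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Let $[N]\coloneqq\{1,\ldots,N\}$. For $I\subseteq[N]$,
the map $\pi_I:z\mapsto z_I$ keeps the coordinates in $I$.
For a subspace $V\subseteq\re^N$, let $V_I$ consist of the vectors of $V$
supported in $I$. We write $e$ for the vector of all ones,
$\triangle$ for symmetric difference, and $\Sigma[x]$ for the
sums of squares (SOS) in $\re[x]$.
The moment matrix $M_t[y]$ represents the form
$(p,p')\mapsto\langle pp',y\rangle$ on $\re[x]_t$.
A Nash manifold is a semialgebraic analytic submanifold.
The extension of a semialgebraic set $T$ to a real closed field
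$R\supseteq\re$ is denoted $T_R$. We use cell decompositions and
Tarski's transfer principle freely (see \cite{BCR}).
An element of an ordered field over $\re$ is {\it infinitesimal}
if its absolute value is less than every positive real number.

\subsection{Quadratic modules and semiorderings}

A {\it quadratic module} of a ring is a subset that contains $1$ and is closed
under addition and under multiplication by squares.
For $h\in\re[x]^N$, $b\in\re^N$ and $r\ge1$, put
\begin{gather*}
X\coloneqq\{x\in\re^n:c_i(x)=0\ (i\in\mathcal E)\},\qquad
X_b\coloneqq\{x\in X:h(x)\le b\},\\
Q_r(b)\coloneqq\sum_{i\in\mathcal E}c_i\,\re[x]+
\sum_{A\subseteq[N],\,|A|\le r}\Sigma[x]\prod_{i\in A}(b_i-h_i).
\end{gather*}
The truncation of degree $2k$ requires every summand to have degree at most $2k$.
The module $Q_r$ of the introduction is the case
\begin{equation}\label{hb}
N=m+s,\qquad h=\big(f,(-c_j)_{j\in\mathcal I}\big),\qquad b=(v,-\beta).
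\end{equation}
The module $Q_1(b)$ is {\it archimedean} if it contains $\varrho-\|x\|^2$
for some real $\varrho$. It then contains every polynomial that is positive
on $X_b$ \cite{Put93}.

A {\it semiordering} of a field $F$ is a quadratic module $P$ with
$P\cup-P=F$ and $P\cap-P=\{0\}$. It need not be closed under multiplication.
Every quadratic module of a field $F\supseteq\re$ that omits $-1$
lies in a semiordering.
An {\it abstract point} of a quadratic module $Q\subseteq\re[x]$
is a triple $(F,P,\xi)$, where $P$ is a semiordering of a field $F\supseteq\re$,
$\xi\in F^n$, and $p(\xi)\in P$ for all $p\in Q$.
We call a polynomial $p$ {\it $Q$-null} if $-p^{2q}\in Q$
for some integer $q\ge1$. The next lemma is standard.

\begin{lemma}\label{lm:null}
A polynomial is $Q$-null if and only if it vanishes at every abstract point of $Q$.
\end{lemma}
\begin{proof}
Necessity is clear. If $p$ is not $Q$-null, the quadratic module generated by $Q$
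in $\re[x][1/p]$ omits $-1$. Enlarge it to a maximal one $Q'$ omitting $-1$.
Then $Q'\cap-Q'$ is a prime ideal, and $Q'$ induces a semiordering of its
residue field \cite[Section~5.1]{PD01}. This is an abstract point where $p\ne0$.
\end{proof}

\subsection{Valuations}

A valuation $\nu$ of $F\supseteq\re$, with value group $\Gamma$ and maximal
ideal $\mathfrak m_\nu$, is {\it real} if its residue field can be ordered.
It is then trivial on $\re$, and $\nu(\sum a_i^2)=2\min_i\nu(a_i)$.
An ordering is {\it compatible} with $\nu$ if the valuation ring is convex.
In that case $a/a'$ is infinitesimal whenever $\nu(a)>\nu(a')$.
A valuation $\nu'$ {\it refines} $\nu$ if its valuation ring is contained in
that of $\nu$. Then $\mathfrak m_\nu\subseteq\mathfrak m_{\nu'}$,
and orderings compatible with $\nu'$ are compatible with $\nu$.
By the Baer--Krull theorem, every ordering of the residue field lifts to a
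compatible ordering. Moreover, multiplying the sign of each $a$ by
$\chi(\nu(a))$, for a character $\chi$ of $\Gamma/2\Gamma$,
turns one compatible ordering into another.

We call a finite set $G\subseteq F\setminus\{0\}$ {\it cancellation-free} for $\nu$ if
\[
\nu\Big(\sum_{a\in G}\sigma_a a\Big)=\min_{a\in G}\nu(\sigma_a a)
\qquad\text{for all SOS } \sigma_a\in F .
\]
This property passes to subsets and to nonzero multiples of $G$.
It means that no residue form of the diagonal quadratic form with entries $G$
is weakly isotropic, i.e., has an isotropic multiple.
We use the Br\"ocker--Prestel principle \cite{Bro74,Pre84}
(see also \cite[Section~18]{Lam83}):
{\it if a diagonal form over a real field is indefinite in every ordering
and is not weakly isotropic, then for some real valuation it has
at least two residue forms, none of them weakly isotropic.}

\begin{lemma}\label{lm:BP}
Let $G$ be cancellation-free for a real valuation $\nu$, and let its values
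be congruent modulo $2\Gamma$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] The elements of $G$ all have the same sign in some ordering
compatible with $\nu$.
\item[(ii)] There is a real refinement $\nu'$ of $\nu$ for which $G$ is
cancellation-free and its values are not all congruent modulo $2\Gamma'$.
\end{itemize}
\end{lemma}
\begin{proof}
After scaling by a common factor and by squares, $G$ consists of units,
and its residue form is not weakly isotropic.
If this form is definite in some ordering, lift the ordering.
Otherwise, compose $\nu$ with the valuation of the residue field
given by the Br\"ocker--Prestel principle.
\end{proof}

\section{A Nullstellensatz with few factors}\label{sc:null}

This section fixes $X$ and $h\in\re[x]^N$, and lets the right hand side $b$ vary.

\subsection{The codimension of a right hand side}

For each $I\subseteq[N]$, take a cylindrical decomposition of
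$\{(h_I(x),x):x\in X\}$ into Nash cells. It partitions $X$ into finitely many
semialgebraic sets $X_{I,j}$ such that every nonempty fiber of $h_I$ on
$X_{I,j}$ is a connected Nash manifold. Let
\[
B_{I,j}\coloneqq\big\{b\in\re^N:\ h_I(x)=b_I \text{ and }
h_i(x)<b_i\ (i\notin I)\text{ for some }x\in X_{I,j}\big\}.
\]
Call a Nash manifold {\it uniform} if every coordinate projection has
constant rank on it. Every Nash manifold is a finite union of uniform ones
and a semialgebraic set of smaller dimension. By induction on dimension,
we can therefore partition $\re^N$ into finitely many uniform Nash manifolds,
each contained in or disjoint from each $B_{I,j}$.
Fix such a partition, and let $\delta(b)$ be the codimension of the piece
containing $b$. For every $q$, the set $\{\delta\ge q\}$ is semialgebraic and
\begin{equation}\label{dimdelta}
\dim\{b\in\re^N:\delta(b)\ge q\}\le N-q .
\end{equation}

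\begin{theorem}\label{thm:null}
Let $Q_1(b)$ be archimedean. Assume that $\delta(b)<2r$, or that
$\delta(b)=2r$ and $X_b$ is a real algebraic set.
Then for every polynomial $p$ vanishing on $X_b$, there is $q\ge1$ with
$-p^{2q}\in Q_r(b)$.
\end{theorem}

The idea is to turn an abstract point of $Q_r(b)$ into a point over an ordered field.
We do not try to make all $N$ constraints hold there.
It is enough that they hold for some other right hand side in the same piece.
This leaves essentially only $\delta(b)$ signs to control.

\subsection{Moving the right hand side}

Let $S\subseteq\re^N$ be a uniform Nash manifold with normal space $V$ at $b\in S$.
A {\it circuit} is a minimal set $C$ with $V_C\ne\{0\}$.
Then $V_C$ is spanned by one vector, whose support is $C$.
The circuit is {\it positive} if this vector can be chosen nonnegative.
We then denote it by $\lmd_C$, normalized by $e^T\lmd_C=1$.
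Every nonnegative vector of $V$ is a nonnegative combination of the $\lmd_C$.
Since $\dim V_I=|I|-\rank(\pi_I|_S)$, the circuits do not depend on $b$.
By continuity, the positive circuits are the same at all points of $S$ near $b$.

\begin{lemma}\label{lm:move}
For each $J\subseteq[N]$ there is $\kappa>0$ with the following property.
Let $z\in\re^J$ satisfy $0<\|z\|<1/\kappa$ and
\[
\lmd_C^Tz>\kappa\|z_C\|^2\quad\text{for every positive circuit }C\subseteq J.
\]
Then some $b'\in S$ has $\|b'-b\|\le\kappa\|z\|$ and
$b'_i>b_i-z_i$ for all $i\in J$.
\end{lemma}
\begin{proof}
Assume $b=0$. By the constant rank theorem, each coordinate projection of the
germ of $S$ at $0$ is a germ of a manifold.
Let $J_1$ be the union of the positive circuits in $J$,
and let $S_1$ be the germ $\pi_{J_1}(S)$.
We first find $\mu\in S_1$ with $\|\mu\|=O(\|z\|)$ and $\mu_i+z_i>0$ for
$i\in J_1$. For this we may assume $J_1\ne\emptyset$.

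The normal space $V_{J_1}$ of $S_1$ contains a strictly positive vector.
So there is $\eps>0$ with $\min_i\mu_i\le-\eps\|\mu\|$ on a compact
neighborhood of $0$ in $S_1$. Let $\mu$ maximize
$t\coloneqq\min_{i\in J_1}(\mu_i+z_i)$ on this neighborhood.
Comparison with the point $0$ gives
\[
-\|z\|\le t\le\|z\|-\eps\|\mu\| .
\]
Hence $|t|\le\|z\|$ and $\|\mu\|\le2\|z\|/\eps$, so $\mu$ is an interior point
for large $\kappa$. By Gordan's alternative, $S_1$ has a nonzero nonnegative
normal vector at $\mu$ that is supported on the indices attaining $t$.
Thus $\mu_i+z_i=t$ on some positive circuit $C$.
The germ $\pi_C(S)$ is a smooth hypersurface with normal $\lmd_C$ at $0$. Therefore
\[
|\lmd_C^T\mu|\le\kappa_1\|\mu_C\|^2\le\kappa_2(\|z_C\|^2+t^2),
\]
with constants independent of $z$. For $\kappa\ge\kappa_2$ we get
$t=\lmd_C^T\mu+\lmd_C^Tz>-\kappa_2t^2$.
Since $|t|<1/\kappa_2$, this forces $t>0$.

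By Tucker's complementarity theorem for the subspace $V_J\subseteq\re^J$,
there is a tangent vector $\tau$ of $S$ at $0$ with $\tau_{J_1}=0$ and
$\tau_i>0$ for $i\in J\setminus J_1$.
Take a chart of $S$ in which $S\to S_1$ is a linear projection.
In this chart, lift $\mu$ to a point of norm $O(\|z\|)$ and add
$\kappa_3\|z\|\tau$. For a large constant $\kappa_3$ and small $z$,
the resulting point is the required $b'$.
\end{proof}

\subsection{From semiorderings to orderings}

Theorem~\ref{thm:null} follows from Lemma~\ref{lm:null} and the next proposition,
because the space $V$ below has dimension at most $\delta(b)$.
The count of subsets in its proof is modeled on the Pfister form argument
of \cite{JP01}. Here the count has to be carried through a chain of valuations.

\begin{proposition}\label{pr:main}
Let $Q_1(b)$ be archimedean, and let $S$ be the piece containing $b$.
Let $(F,P,\xi)$ be an abstract point of $Q_r(b)$. Put $z\coloneqq b-h(\xi)$ and
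$I\coloneqq\{i:z_i=0\}$. Let $V$ be the projection of the normal space of $S$
at $b$ to the coordinates outside $I$. Assume either
\begin{itemize}
\item[(i)] $\dim V<2r$, or
\item[(ii)] $\dim V=2r$ and $X_b$ is a real algebraic set.
\end{itemize}
Then every polynomial vanishing on $X_b$ vanishes at $\xi$.
\end{proposition}

\begin{proof}
We treat both cases together. The argument for (i) does not use (ii),
and the argument for (ii) uses (i) once, in Step~3.

The fiber $S_0\coloneqq\{b'\in S:b'_I=b_I\}$ is a uniform Nash manifold in the
coordinates outside $I$, and its normal space at $b$ is $V$.
From now on, circuits refer to $S_0$, and indices of $z$ range outside $I$.
For a positive circuit $C$, put $\phi_C\coloneqq\lmd_C^Tz$.
It is nonzero, being a sum of nonzero elements of $P$.

\smallskip\noindent
{\it Step 1: the ordering that is needed.}
It suffices to find an ordering of $F$ such that:
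\begin{itemize}
\item[(O1)] each $z_i$ is positive or infinitesimal;
\item[(O2)] if $C$ is a positive circuit and $z_C$ is infinitesimal, then
$\phi_C>\kappa\|z_C\|^2$ for all real $\kappa$.
\end{itemize}
Indeed, let $R$ be its real closure, and let $J$ index the infinitesimal $z_i$.
Lemma~\ref{lm:move}, transferred to $R$, gives $b'\in(S_0)_R$ infinitesimally
close to $b$ with $h_i(\xi)<b'_i$ for $i\in J$.
(Take $b'=b$ if $J=\emptyset$.)
By (O1), the same inequality holds for all other $i\notin I$.
Choose $j$ with $\xi\in(X_{I,j})_R$. Then $b'\in(S\cap B_{I,j})_R$,
so $S\subseteq B_{I,j}$, and hence $b\in B_{I,j}$.
This means that $X_b$ contains a nonempty open subset of the connected
Nash manifold $W\coloneqq\{x\in X_{I,j}:h_I(x)=b_I\}$.
A polynomial vanishing on $X_b$ therefore vanishes on $W$,
and so at $\xi\in W_R$.

\smallskip\noindent
{\it Step 2: admissible pairs.}
Choose $\varrho>0$ with $\varrho-\|x\|^2\in Q_1(b)$ and
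$\omega\coloneqq\varrho-\|\xi\|^2\ne0$.
Let $\Psi$ consist of $1$, $\omega$, the $z_i$ and the $\phi_C$.
Let $\Pi$ be the set of products of at most $r$ elements of $\Psi$,
with repetitions allowed. The elements of $\Psi$ are values of polynomials in
$Q_1(b)$, so $\Pi\subseteq P\setminus\{0\}$.

Let $\nu$ be a real valuation of $F$. A {\it level} is a nonempty set
$L=\{i:\nu(z_i)=\alpha\}$ with $\alpha>0$. Its {\it rank} is
\[
\dim V_{\{i\,:\,\nu(z_i)\ge\alpha\}}-\dim V_{\{i\,:\,\nu(z_i)>\alpha\}} .
\]
A positive circuit $C$ {\it starts in} $L$ if $\min_{i\in C}\nu(z_i)=\alpha$.
This is only possible if $L$ has positive rank. The ranks add up to
$d(\nu)\coloneqq\dim V_{\{i\,:\,\nu(z_i)>0\}}\le2r$.
We attach to $\nu$ a list $G_1,\ldots,G_{2r}$ of nonempty subsets of $\Psi$:
\begin{itemize}
\item a level $L$ of rank $\rho\ge2$ contributes $\rho$ copies of $\{z_i:i\in L\}$;
\item a level $L$ of rank one contributes $\{\phi_C:C\text{ starts in }L\}$,
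or, if this set is empty, $\{z_i\}$ for one $i\in L$;
\item the remaining $2r-d(\nu)$ entries equal
$U\coloneqq\{a\in\Psi:\nu(a)=0\}$.
\end{itemize}
For $\gamma\in\Gamma/2\Gamma$, let $\Pi_\gamma$ be the set of elements of $\Pi$
with value in $\gamma$. Call a set $A\subseteq[2r]$ {\it short} if $|A|\le r$.
We say that $(\nu,\gamma)$ is {\it admissible} if the following four conditions hold.
\begin{itemize}
\item[(A1)] If $d(\nu)<2r$, then $\nu(\xi_1),\ldots,\nu(\xi_n)\ge0$.
If $d(\nu)=2r$, then (O1) holds in every ordering compatible with $\nu$.
\item[(A2)] If $C$ and $C'$ (possibly equal) start in the same level of rank one, then
\[
\phi_{C'}/\phi_C\in\re_{>0}+\mathfrak m_\nu,\qquad
z_i^2/\phi_C\in\mathfrak m_\nu\quad(i\in C).
\]
Thus $\nu$ is constant on each $G_j$. The {\it class} of $A\subseteq[2r]$ is
defined as $\sum_{j\in A}\nu(G_j)$ modulo $2\Gamma$.
\item[(A3)] More than half of the subsets of class $\gamma$ are short.
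\item[(A4)] The set $\Pi_\gamma$ is cancellation-free for $\nu$.
\end{itemize}
The trivial valuation gives an admissible pair, because $\Pi\subseteq P$ and
more than half of all subsets of $[2r]$ are short.
Fix an admissible pair $(\nu,\gamma)$ with $|\Pi_\gamma|$ minimal.

If $B\subseteq[2r]$ has class $0$, then $A\mapsto A\triangle B$ permutes the
subsets of class $\gamma$. So (A3) implies that
\begin{equation}\label{pair}
\text{$A$ and $A\triangle B$ are both short, for some $A$ of class $\gamma$.}
\end{equation}
Call $G_j$ {\it flexible} if it is a copy of $U$ or comes from a level of rank
at least two. Then $j$ lies in a set $B$ of class $0$:
take $B=\{j\}$ in the first case, and $B=\{j,j'\}$ in the second,
where $G_{j'}$ is another copy of $G_j$.

\smallskip\noindent
{\it Step 3: case (ii) of Lemma~\ref{lm:BP} does not occur for $\Pi_\gamma$.}
Suppose it does, with the refinement $\nu'$.
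Every flexible $G_j$ is then cancellation-free for $\nu'$.
Indeed, by \eqref{pair}, some short set of class $\gamma$ contains $j$,
so a multiple of $G_j$ lies in $\Pi_\gamma$.

We check (A1) for $\nu'$. If $d(\nu)=2r$, it is inherited from $\nu$.
Let $d(\nu)<2r$. Then $U$ is cancellation-free for $\nu'$, and $\nu(\omega)\ge0$.
So either $\nu'(\omega)>0$, or $\{1,\omega\}\subseteq U$.
In both cases the equation $\varrho=\|\xi\|^2+\omega$ gives $\nu'(\xi_i)\ge0$
for all $i$. This proves (A1) if $d(\nu')<2r$.

If $d(\nu')=2r$, we are in case (ii) of the proposition.
Let bars denote residues for $\nu'$. Then $\bar z_i=0$ on the support of every
vector of $V$. The $z_i$ with $\bar z_i\ne0$ lie in $U$, as does $1$.
So the quadratic module of $\bar F$ generated by the $\bar z_i$ omits $-1$.
It lies in a semiordering, which makes $\bar\xi$ an abstract point of $Q_1(b)$.
The space $V$ attached to this abstract point is zero.
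By case (i) with $r=1$, every polynomial vanishing on $X_b$ vanishes at $\bar\xi$.
Since $X_b$ is algebraic, $\bar\xi\in(X_b)_R$ for every real closure $R$ of $\bar F$.
Hence $\bar z\ge0$ in every ordering of $\bar F$.
This gives (O1) in every ordering compatible with $\nu'$.

Next we check (A2). Each $\nu$-level splits into $\nu'$-levels whose ranks add up
to its own. The other $\nu'$-levels consist of indices with $z_i\in U$,
and their ranks add up to $d(\nu')-d(\nu)$.
Let $L'$ be a $\nu'$-level of rank one, with value $\alpha'>0$.
If $L'$ lies in a $\nu$-level of rank one, the same circuits start in both,
and (A2) is inherited. Otherwise $\{z_i:i\in L'\}$ lies in a flexible set,
so it is cancellation-free for $\nu'$. Therefore
\begin{equation}\label{nocancel}
\nu'(\phi_C)=\alpha'\quad\text{whenever $C$ starts in $L'$}.
\end{equation}
Let $C,C'$ start in $L'$. As the rank is one, there is a real $\theta$
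such that $\lmd_{C'}-\theta\lmd_C$ is supported where $\nu'(z_i)>\alpha'$.
A coordinate in $C'\cap L'$ shows that $\theta>0$.
Together with \eqref{nocancel}, this gives (A2).

The same description shows that the list $G'_1,\ldots,G'_{2r}$ of $\nu'$ can be
numbered so that $\nu(G'_j)=\nu(G_j)$ for all $j$.
Hence the subsets of $\nu$-class $\gamma$ split into complete $\nu'$-classes.
In one of them, say $\gamma'$, more than half of the subsets are short.
The set $\Pi_{\gamma'}$ is a proper subset of $\Pi_\gamma$, and it is
cancellation-free for $\nu'$. So $(\nu',\gamma')$ is admissible,
which contradicts minimality.

\smallskip\noindent
{\it Step 4: construction of the ordering.}
By Lemma~\ref{lm:BP}, the elements of $\Pi_\gamma$ have a common sign in some
ordering compatible with $\nu$. For any choice of $a_j\in G_j$,
\eqref{pair} then gives
\begin{equation}\label{positive}
\prod_{j\in B}a_j>0\quad\text{for every $B$ of class }0 .
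\end{equation}
Indeed, up to a square, this is the product of two elements of $\Pi_\gamma$.
Fix one choice of the $a_j$. By \eqref{positive}, some character of
$\Gamma/2\Gamma$ sends each $\nu(a_j)$ to the sign of $a_j$.
After changing the ordering by this character, all $a_j$ are positive,
and \eqref{positive} still holds for every choice.
Applying it to $B=\{j\}$ or $B=\{j,j'\}$ shows that all elements of the flexible
sets are positive. By (A2), so are all elements of the other $G_j$.

If $d(\nu)<2r$, each $z_i$ lies in $U$ or in $\mathfrak m_\nu$, so (O1) holds.
If $d(\nu)=2r$, (O1) holds by (A1).
Now let $C$ be a positive circuit with $z_C$ infinitesimal.
If $C$ starts in a level of rank one, then $\phi_C>0$, and (O2) follows from (A2).
Otherwise the entries of $z_C$ of least value lie in a flexible set.
(If their value is not positive, then $d(\nu)<\dim V\le 2r$, so they lie in $U$.)
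These entries are positive, and the others are infinitesimal relative to them.
Thus $\phi_C\ge\eps\max_{i\in C}|z_i|$ for a real $\eps>0$, which implies (O2).
\end{proof}

\section{Termination of the Pareto test}\label{sc:test}

This section returns to the MOP \eqref{mop} and to the module $Q_r$ given by \eqref{hb}.

\subsection{An algebraic criterion}

The following proposition adapts known arguments \cite{BM25,Mar08,Nie13}
to the test.

\begin{proposition}\label{pr:crit}
Let $v$ be a Pareto value.
\begin{itemize}
\item[(i)] The test with $r$ factors terminates at $v$ if and only if $\ell$ is $Q_r$-null.
\item[(ii)] Suppose $K(v)$ is finite and every polynomial vanishing on it is $Q_r$-null.
Let $d_0\ge1$ and $t\ge|K(v)|-1+d_0$. For all large $k$, every feasible $y$ of
\eqref{mom} agrees on $\re[x]_{2t}$ with a probability measure on $K(v)$, and
\begin{equation}\label{flat}
\rank M_t[y]=\rank M_{t-d_0}[y].
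\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Suppose $-p^{2q}\in Q_r$. For each $\eps>0$, the univariate polynomials
$\eps\pm T+\kappa T^{2q}$ are SOS when $\kappa$ is large.
Hence there is one $k$ with
\begin{equation}\label{epsp}
\eps\pm p\in Q_{r,2k}\quad\text{for all }\eps>0 .
\end{equation}
From that order on, every feasible $y$ has $\langle p,y\rangle=0$.

(i) Sufficiency is the case $p=\ell$. Conversely, suppose $\ell(\xi)\ne0$ at an
abstract point $(F,P,\xi)$ of $Q_r$, and fix $k$.
Evaluation at $\xi$ maps $\re[x]_{2k}$ onto a finite dimensional real subspace of $F$.
Let $D\subseteq P$ be the image of $Q_{r,2k}$.
Discard the generators that vanish at $\xi$, and write the multipliers by Gram
matrices in bases of the evaluated polynomial spaces.
Then $D$ is a linear image of a product of positive semidefinite cones.
Since $P\cap-P=\{0\}$, only the origin of this product is mapped to $0$.
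Hence $D$ is closed. It omits $-\ell(\xi)$, so separation gives a functional $y$
that is nonnegative on $Q_{r,2k}$ and has $\langle\ell,y\rangle>0$.
Add the evaluation at a point of $K(v)$ and normalize.
This shows $\vartheta_k>0$.

(ii) Apply \eqref{epsp} to a basis of the polynomials in $\re[x]_{2t}$ that vanish
on $K(v)$. For large $k$, every feasible $y$ is then a linear combination of
evaluations at points of $K(v)$, as a functional on $\re[x]_{2t}$.
These points have interpolation polynomials of degree at most $t-d_0$.
So the coefficients are nonnegative, and both ranks in \eqref{flat}
equal the number of nonzero coefficients.
\end{proof}

By \eqref{epsp}, termination also makes the dual SOS relaxations exact in value
at a finite order.

\subsection{The exceptional Pareto values}

\begin{theorem}\label{thm:pareto}
Let the polynomials $f_i,c_i,c_j$ be arbitrary, and let $r\ge1$.
For each $\beta\in\re^s$ there are semialgebraic sets $Z'\subseteq Z\subseteq\re^m$
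such that the following hold at every Pareto value $v$ for which $Q_1$ is archimedean.
\begin{itemize}
\item[(i)] If $v\notin Z$, the test with $r$ factors terminates at $v$.
\item[(ii)] If $v\notin Z'$, it terminates at $v$ provided $K(v)$ is finite or
$\mathcal I=\emptyset$. When $K(v)$ is finite, the flat truncation \eqref{flat}
holds for every feasible $y$ at all large orders.
\end{itemize}
For $\beta$ outside a proper algebraic subset of $\re^s$, these sets satisfy
\begin{equation}\label{bounds}
\dim Z\le m-2r,\qquad \dim Z'\le m-2r-1 .
\end{equation}
For every $\beta$, the same bounds hold with $m+s$ in place of $m$.
\end{theorem}
\begin{proof}
With $h$ as in \eqref{hb}, let
\[
Z\coloneqq\{v:\delta(v,-\beta)\ge2r\},\qquad
Z'\coloneqq\{v:\delta(v,-\beta)\ge2r+1\}.
\]
The bounds for every $\beta$ follow from \eqref{dimdelta}.
If a semialgebraic subset of $\re^m\times\re^s$ has dimension at most $m+s-q$,
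its fibers have dimension at most $m-q$ outside a proper algebraic subset of $\re^s$.
This gives \eqref{bounds}.

At a Pareto value, $\ell$ vanishes on $X_b=K(v)$.
This set is algebraic if it is finite. It is also algebraic if
$\mathcal I=\emptyset$, since it then equals $\{x\in X:f(x)=v\}$.
Now (i) and (ii) follow from Theorem~\ref{thm:null} and Proposition~\ref{pr:crit}.
\end{proof}

We make three remarks, all under archimedeanness.
\begin{itemize}
\item For a single inequality constraint, such as a ball, \eqref{bounds} excludes
only finitely many values of $\beta$.
\item For generic $\beta$, the test with $\lfloor m/2\rfloor+1$ factors terminates on
the whole Pareto front, whatever the number of constraints.
\item The case $m=r=1$ concerns ordinary polynomial optimization.
For every objective and generic $\beta$, the hierarchy confirms a global minimizer $x^*$
at a finite order once the constraint $f\le f(x^*)$ is added.
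No second order condition is needed.
\end{itemize}

Nie and Yang test weak Pareto optimality by minimizing $x_{n+1}$ subject to
$x\in K(v)$ and $x_{n+1}+g_i(x)\ge0$ for $i\in[m]$.
We add the constraint $x_{n+1}\le0$, which does not change the minimum.
Let $Q'$ be the quadratic module of $\re[x,x_{n+1}]$ generated by $Q_r$,
the $x_{n+1}+g_i$ and $-x_{n+1}$.

\begin{corollary}
Let $v\notin Z$ be a weakly Pareto value for which $Q_1$ is archimedean.
Then the moment relaxations for minimizing $x_{n+1}$ with the module $Q'$
have value $0$ at all large orders.
\end{corollary}
\begin{proof}
The product $g_1\cdots g_m$ vanishes on $K(v)$. By Theorem~\ref{thm:null},
at each abstract point of $Q'$ some $g_i$ vanishes, and hence so does $x_{n+1}$.
Thus $x_{n+1}$ is $Q'$-null, and we conclude as in \eqref{epsp}.
\end{proof}

\subsection{Properly Pareto values}

The bounds \eqref{bounds} say nothing if the front itself has small dimension.
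The next result covers this situation when $\mathcal I=\emptyset$.
A Pareto value $v$ is {\it proper} if there is $\eps>0$ such that
\begin{equation}\label{proper}
\min_i g_i(x)\le-\eps\,\ell(x)\quad\text{for all $x\in K$ with }\ell(x)>0 .
\end{equation}
This is equivalent to Geoffrion's condition of bounded trade-offs \cite{Geo68}.

\begin{theorem}\label{thm:proper}
Let $\mathcal I=\emptyset$. The test with $r=1$ terminates at every proper Pareto value.
If $K$ is compact, it terminates on a relatively open dense subset of the Pareto front.
\end{theorem}
\begin{proof}
Suppose $a\coloneqq\ell(\xi)\ne0$ at an abstract point $(F,P,\xi)$ of $Q_1$.
Choose $q$ with $(m+1)^{1/(2q)}<1+\eps$. The polynomial
$\theta(w)\coloneqq m+1-\sum_i(1-w_i)^{2q}$ is positive on the simplex
$\{w\ge0:e^Tw=1\}$, whose quadratic module is archimedean.
So $\theta\equiv\sigma_0+\sum_i\sigma_iw_i$ modulo $e^Tw-1$, with SOS $\sigma_i$.
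It follows that $a'\coloneqq a\,\theta(g(\xi)/a)$ lies in $P$, as does $a$.

Some ordering of $F$ has $a>0$ and $a'\ge0$. This is the classical argument for
two generators (see \cite{JP01}). We may assume $a'\ne0$.
If there were no such ordering, a Pfister form $2^j\times\langle1,a,a',aa'\rangle$
would be isotropic, hence hyperbolic. Its subform $2^j\times\langle1,a,a'\rangle$
has more than half its dimension, so it would be isotropic too.
This is impossible since $1,a,a'\in P$.

In this ordering $\theta(g(\xi)/a)\ge0$, so $g_i(\xi)>-\eps a$ for all $i$.
Since $\xi\in K_R$ for the real closure $R$, this contradicts \eqref{proper}.
Thus $\ell$ is $Q_1$-null, and the test terminates.

For compact $K$, the density of proper values is known (see \cite{Hen82}),
and the proof is short. Let $v$ be a Pareto value, and consider the convex cone
$D_\eps\coloneqq\{w:w_i\ge-\eps\,e^Tw\ (i\in[m])\}$.
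Any minimizer of $e^Tw$ over $f(K)\cap(v-D_\eps)$ is a proper Pareto value,
and these sets shrink to $\{v\}$ as $\eps\to0$.
The proper values thus form a dense semialgebraic subset of the front.
Such a subset has dense relative interior.
\end{proof}

\section{Sharpness of the bounds}\label{sc:sharp}

All problems in this section have objectives of the form
\begin{equation}\label{model}
f=\big(-u,\ -w,\ e^Tw+\psi\big),
\end{equation}
where $u,w$ are vectors of variables. The polynomial $\psi$ does not involve $w$.
On $K$, it vanishes for $u=0$ and is positive for $0\ne u\ge0$.
So every feasible point with $u=0$, $w=w^*$ is a Pareto point.
After the substitution $w=w^*$, the nonzero $g_i$ are the $u_i$ and $-\psi$,
and $\ell$ is still nonzero.

We use the usual construction of semiorderings from lowest terms.
Fix a monomial order in $u$ that refines the degree. For $p\ne0$, let $a(p)$ be the
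coefficient of its lowest monomial, and let $o(p)$ be the number of odd exponents
in that monomial.

\begin{example}\label{ex:finite}
Let $m\ge2r+1$, $u\in\re^{2r}$, $w\in\re^{m-2r-1}$, $K=\re^{m-1}$ and
\[
\psi=u_1\cdots u_{2r}+\|u\|^{2r+2}.
\]
For $v=f(0,w^*)$, the set $K(v)$ is a single point.
The module $Q_1$ is archimedean. Indeed, it contains $-\psi$, which defines a compact
set in $u$, and it contains $w_j-w_j^*$ and $-\psi-(w_j-w_j^*)$.

Call $p\in\re[u]\setminus\{0\}$ positive if $a(p)>0$ and $o(p)\le r$,
or if $a(p)<0$ and $o(p)>r$.
With $0$, the positive polynomials form a quadratic module that omits every $-\ell^{2q}$.
It contains the products of at most $r$ of the $u_i$.
A product of $-\psi$ with at most $r-1$ of the $u_i$ has $a=-1$ and $o\ge r+1$,
so it is positive too. Hence $\ell$ is not $Q_r$-null.
By Proposition~\ref{pr:crit}, the test with $r$ factors fails to terminate
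on a set of Pareto values of dimension $m-2r-1$.
\end{example}

\begin{example}\label{ex:segment}
Let $m\ge2r$ and $x=(u,w,t)\in\re^{2r-1}\times\re^{m-2r}\times\re$.
Let $K$ be the ball $\omega\coloneqq\rho^2-\|x\|^2\ge0$, with any $\rho\in(0,2)$, and let
\[
\psi=(2-t)\,u_1\cdots u_{2r-1}+\|u\|^{2r}.
\]
For $\|w^*\|<\rho$ and $v=f(0,w^*,0)$, the set $K(v)$ is a segment.
Now $a(p)$ is a polynomial in $t$. Call $p\in\re[u,t]\setminus\{0\}$ positive if
\[
\begin{array}{ll}
a(p)>0\text{ just to the right of }t=0, & \text{when } o(p)<r,\\
a(p)>0\text{ just to the right of }t=3, & \text{when } o(p)=r,\\
a(p)<0\text{ just to the right of }t=0, & \text{when } o(p)>r.
\end{array}
\]
This again defines a quadratic module that omits every $-\ell^{2q}$.
Write $u_A\coloneqq\prod_{i\in A}u_i$. The products $u_A$ with $|A|\le r$ and
$\omega u_A$ with $|A|\le r-1$ are positive.
The product $-\psi u_A$ has $a=t-2$ and $o=2r-1-|A|$.
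It is positive by the second rule if $|A|=r-1$.
If $|A|\le r-2$, both it and $-\psi\omega u_A$ are positive by the third rule.
So the test with $r$ factors fails to terminate on a set of dimension $m-2r$,
for a whole interval of radii.

For $m=2$ and $r=\rho=1$, this is the problem of minimizing
$(-u,\,(2-t)u+u^2)$ over the unit disc. The value $(0,0)$ is proper,
so Theorem~\ref{thm:proper} does not extend to inequality constraints.
\end{example}

Thus both bounds in \eqref{bounds} are attained whenever they are nonnegative.
For the test of \cite{NY}, the failures cannot be removed by perturbing the objectives.

\begin{proposition}\label{pr:stable}
Let $m\ge3$, $d\ge2$, and let $K$ be the unit ball of $\re^{m-1}$.
For all $f$ in a nonempty open subset of $(\re[x]_d)^m$, the test with $r=1$ fails to
terminate on an $(m-3)$-dimensional set of Pareto values $v$ with $|K(v)|=1$.
\end{proposition}
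\begin{proof}
Let $f$ be close to \eqref{model}, with $u\in\re^2$ and $\psi=u_1^2+3u_1u_2+u_2^2$.
The map $-(f_1,\ldots,f_{m-1})$ is close to the identity. Use it as new analytic
coordinates $(u,w)$, ranging over a box that contains the image of $K$.
On this box $f_m$ is strictly increasing in each $w_j$.
Its Hessian in $u$ has positive entries and is negative on the vector $(1,-1)$.
For each small $w^*$, the implicit function theorem gives a small $u^*$ with
$\nabla_uf_m(u^*,w^*)=0$. If $(u,w)\ge(u^*,w^*)$, then
\[
f_m(u,w)\ge f_m(u,w^*)\ge f_m(u^*,w^*),
\]
with equality throughout only at $(u^*,w^*)$.
So $v=f(u^*,w^*)$ is a Pareto value with $|K(v)|=1$.

Restrict a polynomial $p$ to $w=w^*$ and expand it in powers of $u-u^*$.
If the series is nonzero, let $p_j$ be its lowest homogeneous part, of degree $j$.
Call $p$ positive if $p_j(1,t)>0$ just to the right of $t=(-1)^{j+1}$.
The positive polynomials and those with zero series form a quadratic module.
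It contains all $g_i$ and the ball constraint, and it omits every $-\ell^{2q}$.
The claim follows from Proposition~\ref{pr:crit}.
\end{proof}

\section{Conclusions and discussions}

The moment test for Pareto points lacks strictly feasible points exactly where its
answer should be positive. We have shown that it terminates nevertheless, outside a set
of values of dimension $m-2$ or $m-3$, with no condition on the objectives.
Each additional factor in the products lowers these dimensions by two,
and the bounds are sharp.

Our proof gives no estimate of the order at which the test terminates.

\begin{question}
Is this order bounded on compact subsets of the pieces of codimension less than $2r$,
for a suitable choice of the partition?
\end{question}

For $r\ge2$, Example~\ref{ex:finite} is very degenerate, and we have no analogue of
Proposition~\ref{pr:stable}.

\begin{question}
For $m$ generic objectives, what is the least $r$ such that the test with $r$ factors
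terminates on the whole Pareto front?
\end{question}

\end{document}
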